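# A Short Stability Proof for Attack-Resilient Input and State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Guo, Zhu and Liu state that their nonlinear unknown input and state estimator, run in the true and fixed mode, has errors that are practically exponentially stable in probability. This paper gives a short proof under their assumptions: Lipschitz attacks, bounds on the Jacobians and covariances, and bounds on the linearization and discretization errors. As in their treatment, the linearization bound is a property of the model functions, the discretization bound covers both plant and predictor, and the constants may depend on the sampling period. Counterexamples show that none of these three conventions can be dropped. The proof rests on two observations. The linearization bound forces the linearization errors to vanish, and one matrix identity turns the covariance recursion into a contraction. Neither the noise nor the initial error needs to be small.

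## 1 Introduction

An adversary with access to a cyber-physical system can corrupt both its commands and its measurements. The defender must then estimate the state together with the injected signals. Kim, Guo, Zhu and Liu [1] design the Nonlinear unknown Input and State Estimator (NISE) for this task. Their main result, Theorem 5.1 of [1], bounds its errors in probability, uniformly in time.

**Literature review.** Paper [2] gives a stable input and state filter for linear systems with arbitrary feedthrough. Paper [1] treats nonlinear systems by adapting the analysis of the extended Kalman filter in [3,4]. That analysis measures the error with the inverse filter covariance, a classical device of the linear theory [5,6] which we also use. Local error bounds for the extended Kalman filter appear in [7,8]. Paper [9] obtains time-uniform mean square bounds under a global contractivity assumption. Paper [10] derives probabilistic error bounds from deterministic ones when the supremum of the disturbance is controlled. The authors of [1] later published a related result for additive unknown inputs [11]. We have not had access to its proof and make no claim about it.

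**Contributions.** The proof in [1] consists of an approximation lemma, four claims about an expanded Lyapunov function, an exit-time argument, and a further moment computation for one attack component. The other component is left to the reader. We replace all of this by two short lemmas, a geometric series and Markov's inequality. One pathwise inequality covers all three errors.

The first lemma shows that the linearization assumption of [1] makes the linearization exact. It adapts the second-difference idea behind Schwarz's theorem that a continuous function with vanishing second symmetric derivative is affine [12]. The second lemma is a contraction estimate of the kind used in [1,3,4]. We obtain it from an explicit right inverse of the noise gain, without the matrix inversion lemma.

Separately, we show that the theorem fails under an ordinary quadratic bound on the linearization errors. Under such a bound, our argument gives a local result for small bounded disturbances.

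**Paper organization.** Section 2 gives an example that explains the choice of method. Sections 3 and 4 recall the model and the estimator. Section 5 states the theorem, and Section 6 discusses its assumptions. The whole proof of the theorem is in Section 7.1. Section 7.2 proves the statements of Section 6.

**Notations.** An estimate of $a$ is written $\hat a$, and $\tilde a=a-\hat a$. Norms are Euclidean or spectral. Symmetric matrices are compared in the semidefinite order. The subscript $k$ refers to time $t_k=k\epsilon$, where $\epsilon$ is the sampling period.

## 2 Motivating example

Suppose that a drifting phase is observed through a noisy phasor:
$$\dot x=w',\qquad z_k=\kappa^{-1}(\cos\kappa x_k,\ \sin\kappa x_k)^T+v_k .$$
The Jacobians and the filter covariance are bounded. The linearization error is at most $\kappa|x-\hat x|^2$, where $\kappa>0$ is as small as we wish. Nevertheless, the estimation error is not bounded in probability when the process noise is Gaussian (Proposition 6.1). The cause is cycle slipping, familiar from phase-locked loops [13].

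A quadratic bound with one small constant is therefore not enough. Paper [1] assumes the bound with *every* positive constant, and our proof starts from this fact.

## 3 Problem formulation

**System model.** The mode is fixed and the estimator uses the true mode, so no mode index is written. By Assumption 4.1 of [1], the state $x\in\mathbb R^n$ and the decomposed output, of total dimension $m$, satisfy
$$
\begin{aligned}
\dot x&=f(x,u,d_1,w',t)+G_2(t)d_2,\\
z_{1,k}&=h_1(x_k,u_k,v'_{1,k},t_k)+\Sigma d_{1,k},\\
z_{2,k}&=C_{2,k}x_k+h_2(u_k,v'_{2,k},t_k),\\
z_{3,k}&=h_3(x_k,u_k,v'_{3,k},t_k).
\end{aligned}\tag{1}
$$
Here $w'$ and $v'_i$ are noises. The matrices $\Sigma$ and $\bar\Sigma_k=C_{2,k}G_{2,k-1}$ are invertible. A block of rank zero is absent, and its terms are deleted throughout.

**Attack model.** The signals $d_1$ and $d_2$ are the two blocks of the attack vector $d$ in a fixed orthonormal basis.

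**Knowledge of the defender.** The model, the input $u$, the outputs and the noise covariances are available.

**Objective.** We bound the errors of the estimates of $x$, $d_1$ and $d_2$.

## 4 Estimator design

This section recalls the estimator of [1].

### 4.1 Preliminaries

Write $f_k$ and $h_{i,k}$ for the model functions with $u_k$ and $t_k$ substituted. The discretization error $\rho_k$ is defined by the exact relation
$$x_{k+1}=x_k+\epsilon f_k(x_k,d_{1,k},w'_k)+\epsilon G_{2,k}d_{2,k}+\epsilon\rho_k. \tag{2}$$

Let $A_k,G_{1,k},J_k$ be the partial Jacobians of $f_k$ at $(\hat x,\hat d,0)$. Let $C_{i,k},E_{i,k}$ be those of $h_{i,k}$ at $(\hat x,0)$ for $i=1,3$, and let $E_{2,k}$ be the Jacobian of $h_{2,k}$ at $0$. The linearization errors are the functions
$$
\begin{aligned}
\phi_k&=f_k(x,d_{1,k},w')-f_k(\hat x,\hat d,0)-A_k(x-\hat x)-G_{1,k}(d_{1,k}-\hat d)-J_kw',\\
\psi_{i,k}&=h_{i,k}(x,v')-h_{i,k}(\hat x,0)-C_{i,k}(x-\hat x)-E_{i,k}v'\qquad(i=1,3),\\
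\psi_{2,k}&=h_{2,k}(v')-h_{2,k}(0)-E_{2,k}v'.
\end{aligned}\tag{3}
$$

The estimator evaluates the Jacobians of $f_k$ at $(\hat x_{k|k},\hat d_{1,k},0)$ and those of $h_{1,k},h_{3,k}$ at $(\hat x_{k|k-1},0)$, with $\hat x_{0|-1}=\hat x_{0|0}$. Put
$$w_k=J_kw'_k,\qquad v_{i,k}=E_{i,k}v'_{i,k},\qquad Q_k=\mathbb E[w_kw_k^T],\qquad R_{i,k}=\mathbb E[v_{i,k}v_{i,k}^T]>0 .$$

### 4.2 Algorithm statement

We drop time indices within the step from $k$ to $k+1$. The symbols $A,G_1,G_2,C_1,Q,R_1,w,v_1$ carry the index $k$. The symbols $C_2,C_3,\bar\Sigma,L,R_2,R_3,v_2,v_3$ carry the index $k+1$.

With $M_1=\Sigma^{-1}$, the NISE computes
$$
\begin{aligned}
\hat d_{1,k}&=M_1\big(z_{1,k}-h_{1,k}(\hat x_{k|k},0)\big),\\
\bar x_k&=\hat x_{k|k}+\epsilon f_k(\hat x_{k|k},\hat d_{1,k},0),\\
\hat d_{2,k}&=(\epsilon\bar\Sigma)^{-1}\big(z_{2,k+1}-C_2\bar x_k-h_{2,k+1}(0)\big),\\
\hat x_{k+1|k}&=\bar x_k+\epsilon G_2\hat d_{2,k}+\epsilon\hat\rho_k,\\
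\hat x_{k+1|k+1}&=\hat x_{k+1|k}+L\big(z_{3,k+1}-h_{3,k+1}(\hat x_{k+1|k},0)\big).
\end{aligned}\tag{4}
$$
The prediction $\hat x_{k+1|k}$ is obtained by integrating $\dot{\hat x}=f(\hat x,u,\hat d_{1,k},0,t)+G_{2,k}\hat d_{2,k}$ over one period, starting from $\hat x_{k|k}$. The fourth line defines its discretization error $\hat\rho_k$.

Between samples, $\hat d_1(t)=\hat d_{1,k}$ on $[t_k,t_{k+1})$ and $\hat d_2(t)=\hat d_{2,k}$ on $(t_k,t_{k+1}]$. We set $\hat d_2(0)=\hat d_{2,0}$.

Define
$$\Gamma=G_2\bar\Sigma^{-1},\qquad \Pi=I-\Gamma C_2,\qquad \Lambda=I-LC_3,\qquad B=I+\epsilon A-\epsilon G_1M_1C_1 .$$
Written out, the covariance recursion of the NISE is
$$
\begin{aligned}
P^x_{k+1|k}&=\Pi BP^x_kB^T\Pi^T+\epsilon^2\Pi\big(Q+G_1M_1R_1M_1^TG_1^T\big)\Pi^T+\Gamma R_2\Gamma^T,\\
L&=P^x_{k+1|k}C_3^T\big(C_3P^x_{k+1|k}C_3^T+R_3\big)^{-1},\\
P^x_{k+1}&=\Lambda P^x_{k+1|k}\Lambda^T+LR_3L^T .
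\end{aligned}\tag{5}
$$

## 5 Analysis

The assumptions are numbered as in [1]. Their constants are positive and independent of $k$. Bounds on random quantities hold almost surely.

**Assumption 5.1.** $\|d(t)-d(t')\|\le\bar d\,|t-t'|$ for all $t,t'\ge0$.

**Assumption 5.2.** The matrices $A_k$, $G_{1,k}$, $G_{2,k}$, $\Sigma^{-1}$ and $\bar\Sigma_k^{-1}$ are uniformly bounded, and
$$\|C_{i,k}\|\le\bar c_i\ \ (i=1,2,3),\qquad Q_k\ge\underline q'I,\qquad R_{2,k}\ge\underline r_2I,\qquad R_{3,k}\ge\underline r_3I .$$

**Assumption 5.3.**

(a) For every $\kappa>0$ there is $\delta>0$ such that each function in (3) has norm at most $\kappa\|x-\hat x\|^2$ whenever $\|x-\hat x\|\le\delta$.

(b) For every $\epsilon_\rho>0$ there is $\delta_\rho>0$ such that $\|\rho_k\|,\|\hat\rho_k\|\le\epsilon^2\epsilon_\rho$ whenever $\epsilon\le\delta_\rho$.

**Assumption 5.4.** $\underline pI\le P_k^x\le\bar pI$.

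**Theorem 5.1.** *Let the NISE for system (1) satisfy Assumptions 5.1–5.4. Suppose $\epsilon\le\bar\epsilon$, where $\bar\epsilon$ is the value of $\delta_\rho$ for $\epsilon_\rho=1$. Let $\bar q',\bar r_1,\bar r_2,\bar r_3$ be any positive numbers, and suppose $Q_k\le\bar q'I$ and $R_{i,k}\le\bar r_iI$. Then for each $\gamma\in(0,1)$ there are positive constants $\alpha_x,b_x,c_x$ and $\alpha_{d_i},b_{d_i},c_{d_i}$ such that*
$$
\begin{aligned}
P\big(\|\tilde x_{k|k}\|<\alpha_xe^{-b_xk}\|\tilde x_{0|0}\|+c_x\big)&\ge1-\gamma,\\
P\big(\|\tilde d_i(t)\|<\alpha_{d_i}e^{-b_{d_i}t}\|\tilde x_{0|0}\|+c_{d_i}\big)&\ge1-\gamma\qquad(i=1,2)
\end{aligned}
$$
*for every initial error, every $k\ge0$ and every $t\ge0$. The constants depend only on $\gamma$, $\epsilon$, the dimensions and the stated bounds.*

Paper [1] asserts these inequalities for *some* $\bar q',\bar r_i$ and for sufficiently small initial errors. Since all values are admitted here, its statement follows. In particular, we do not rely on a choice such as $\bar q'<\underline q'$, which would make the hypotheses empty.

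**Remark 5.1.** We have made three conventions of [1] explicit.

1. *Assumption 5.3(a) is an inequality between functions.* Paper [1] defines the linearization errors as functions and proposes to verify the bound from the regularity of $f$ and $h$. Our notation differs from it in two harmless ways.
   - It bounds $\psi_{3,k}$ in terms of $\hat x_{k|k}$, which is not an argument of $\psi_{3,k}$. Taking $\hat x_{k|k}=x_k$ gives $\psi_{3,k}\equiv0$, so that version implies ours.
   - It lists $v'$ among the arguments of $\phi_k$, through $\hat d=d_{1,k}+M_1(h_{1,k}(x,v')-h_{1,k}(\hat x,0))$. Every $\hat d$ arises in this way. Indeed, Lemma 7.1 applied to $\psi_{1,k}$ alone makes $h_{1,k}$ affine, and $E_{1,k}$ is onto because $R_{1,k}>0$.
2. *Assumption 5.3(b) covers the predictor.* Paper [1] uses the single symbol $\rho_k$ for the errors in (2) and (4), in its derivation of the state prediction. We allow the two to differ, and we use only that their mean norms are bounded.
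3. *The constants may depend on $\epsilon$.* The same is true in [1], whose contraction factor in Claim B.1 depends on $\epsilon$. ∎

## 6 Discussion: Role of the assumptions

Nothing in this section is needed for Theorem 5.1. We first show that each convention of Remark 5.1 is necessary.

**Proposition 6.1.** *After any one of the following changes, Theorem 5.1 has counterexamples with zero initial error and with arbitrarily small sampling periods and noise covariances.*

*(i) Assumption 5.3(a) is required only for one prescribed $\kappa>0$.*

*(ii) Assumption 5.3(a) is required only along the realized run, with $\|\tilde x_{k|k}\|$ in place of $\|x-\hat x\|$.*

*(iii) Assumption 5.3(b) is required of $\rho_k$ but not of $\hat\rho_k$.*

*(iv) The constant $c_{d_2}$ is required to be independent of $\epsilon$.*

By Lemma 7.1, Assumption 5.3(a) restricts the theorem of [1] to models that are affine in the state at the sampling instants. Our argument still gives a local result for other models, in the spirit of [7,8]. Define the size of the disturbance in one step by
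$$\eta_k=\|w_k\|+\|v_{1,k}\|+\|v_{2,k+1}\|+\|v_{3,k+1}\|+\|\rho_k\|+\|\hat\rho_k\| .\tag{6}$$

**Proposition 6.2.** *Let Assumptions 5.2 and 5.4 hold, where $Q_k$ and $R_{i,k}$ may be positive definite tuning matrices. Suppose that, for one pair $\kappa,\delta>0$, the linearization errors along the run satisfy $\psi_{2,k}=0$ and*
$$
\begin{aligned}
\|\phi_k\|,\|\psi_{1,k}\|&\le\kappa\|\tilde x_{k|k}\|^2&&\text{if }\|\tilde x_{k|k}\|\le\delta,\\
\|\psi_{3,k}\|&\le\kappa\|\tilde x_{k|k-1}\|^2&&\text{if }\|\tilde x_{k|k-1}\|\le\delta .
\end{aligned}
$$
*Then there are $K,\sigma_0>0$ such that every run with $\|\tilde x_{0|0}\|\le\sigma_0$ and $\sup_j\eta_j\le\sigma_0$ satisfies, for all $k$,*
$$\max\{\|\tilde x_{k|k}\|,\|\tilde d_{1,k}\|,\|\tilde d_{2,k}\|\}\le K\big(e^{-bk/2}\|\tilde x_{0|0}\|+\sup_j\eta_j\big),$$
*where $b>0$ is defined in Lemma 7.2.*

## 7 Error derivation and proofs

### 7.1 Stability analysis of the NISE

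**Lemma 7.1.** *Under Assumption 5.3(a), every function in (3) vanishes identically.*

**PROOF.** Fix all arguments except $x$ and $\hat x$. The function then has the form $g(x)-\ell_{\hat x}(x)$, where each $\ell_{\hat x}$ is affine. Take $\kappa>0$ and its $\delta$. Second differences annihilate affine maps, so the assumption at the base point $a$ gives
$$\|g(a+h)-2g(a)+g(a-h)\|\le2\kappa\|h\|^2\qquad\text{for all }a\text{ and }\|h\|\le\delta .$$

Given $x$ and $\hat x$, choose an integer $N\ge1$ such that $h=(x-\hat x)/N$ has norm at most $\delta$. Put $r_j=(g-\ell_{\hat x})(\hat x+jh)$. Then $r_0=0$, $\|r_1\|\le\kappa\|h\|^2$, and the second differences of $(r_j)$ have norm at most $2\kappa\|h\|^2$. Hence $\|r_{j+1}-r_j\|\le(2j+1)\kappa\|h\|^2$. Summing over $j<N$ gives
$$\|g(x)-\ell_{\hat x}(x)\|=\|r_N\|\le N^2\kappa\|h\|^2=\kappa\|x-\hat x\|^2 .$$
Now let $\kappa\to0$. ∎

**Lemma 7.2.** *Let Assumptions 5.2 and 5.4 hold. Put*
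$$F_k=\Lambda\Pi B,\qquad \mu=\min\{\epsilon^2\underline q',\underline r_2,\underline r_3\},\qquad c=1+\bar c_2^2+\bar c_3^2,\qquad b=\frac{\mu}{2c\bar p}.$$
*Then $\|(P^x_{k+1})^{-1/2}F_k(P^x_k)^{1/2}\|\le e^{-b}$. Consequently,*
$$\|F_{k-1}\cdots F_j\|\le\sqrt{\bar p/\underline p}\;e^{-b(k-j)}\qquad(0\le j\le k).$$

**PROOF.** Let $W=[\,\Lambda\Pi\ \ \Lambda\Gamma\ \ L\,]$. Recursion (5) gives
$$P^x_{k+1}\ge F_kP^x_kF_k^T+\mu WW^T .$$
The matrix $W$ has a right inverse of norm at most $\sqrt c$, because
$$W\begin{bmatrix}I\\C_2\\C_3\end{bmatrix}=\Lambda(\Pi+\Gamma C_2)+LC_3=I .$$
Thus $\|a\|\le\sqrt c\,\|W^Ta\|$ for all $a$, and so $WW^T\ge I/c\ge P^x_{k+1}/(c\bar p)$. Therefore
$$F_kP^x_kF_k^T\le(1-2b)P^x_{k+1}\le e^{-2b}P^x_{k+1},$$
which is the first claim. In a product of the normalized matrices the intermediate weights cancel, which gives the second. ∎

**PROOF of Theorem 5.1.** Below, $K$ denotes a constant that depends only on $\epsilon$ and the bounds in Assumptions 5.2 and 5.4. It may increase from line to line.

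By Lemma 7.1 the linearizations are exact. In particular $h_{1,k}$ is affine, so its Jacobians do not depend on where they are evaluated. Put $s=x_{k+1}-\bar x_k-\epsilon G_2d_{2,k}$. Substituting (1) and (2) into the five lines of (4) gives, in order,
$$
\begin{aligned}
\tilde d_{1,k}&=-M_1(C_1\tilde x_{k|k}+v_1),\\
s&=B\tilde x_{k|k}+\epsilon(w-G_1M_1v_1+\rho_k),\\
\tilde d_{2,k}&=-(\epsilon\bar\Sigma)^{-1}(C_2s+v_2),\\
\tilde x_{k+1|k}&=\Pi s-\Gamma v_2-\epsilon\hat\rho_k,\\
\tilde x_{k+1|k+1}&=\Lambda\tilde x_{k+1|k}-Lv_3 .
\end{aligned}\tag{7}
$$
The gain $L$ is bounded, since $\underline r_3LL^T\le P^x_{k+1}\le\bar pI$. By Assumption 5.2, so are all other coefficients in (7). With $\eta_k$ from (6), we obtain
$$\|\tilde x_{k+1|k+1}-F_k\tilde x_{k|k}\|\le K\eta_k,\qquad \|\tilde d_{i,k}\|\le K(\|\tilde x_{k|k}\|+\eta_k).\tag{8}$$

Iterate the first inequality using Lemma 7.2, and insert the result into the second. Almost surely,
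$$\max\{\|\tilde x_{k|k}\|,\|\tilde d_{1,k}\|,\|\tilde d_{2,k}\|\}\le K\big(e^{-bk}\|\tilde x_{0|0}\|+Z_k\big),\qquad Z_k=\sum_{j=0}^ke^{-b(k-j)}\eta_j .\tag{9}$$

We have $\mathbb E\|w_j\|\le\sqrt{n\bar q'}$, and similarly for the $v_{i,j}$. Together with Assumption 5.3(b), this gives
$$\mathbb E\,\eta_j\le\sigma:=\sqrt{n\bar q'}+\sum_{i=1}^3\sqrt{m\bar r_i}+2\epsilon^2 .$$
Hence $\mathbb EZ_k\le\sigma/(1-e^{-b})$. By Markov's inequality, with probability at least $1-\gamma$,
$$KZ_k<c_x:=\frac{K\sigma}{\gamma(1-e^{-b})}.$$
With (9), this proves the state bound for $\alpha_x=K$ and $b_x=b$.

Finally, $\hat d_i(t)=\hat d_{i,k}$ for an index $k$ with $t\in[t_k,t_{k+1}]$. Assumption 5.1 gives $\|\tilde d_i(t)\|\le\|\tilde d_{i,k}\|+\epsilon\bar d$, and $e^{-bk}\le e^be^{-bt/\epsilon}$. On the same event, (9) therefore gives both attack bounds with
$$\alpha_{d_i}=Ke^b,\qquad b_{d_i}=b/\epsilon,\qquad c_{d_i}=c_x+\epsilon\bar d .\qquad∎$$

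### 7.2 Proofs for Section 6

**PROOF of Proposition 6.1.** In every example the state is scalar, $d=0$ and $x_0=\hat x_{0|0}=0$. The process noise equals $w_k\sim\mathcal N(0,q)$ on $[t_k,t_{k+1})$, and all noise samples are independent. Only $z_3$ is present in cases (i)–(iii).

*Cases (i) and (ii).* Let $f=u+w'$ and $z_{3,k}=h(x_k)+v_k$. Here $h$ is a smooth periodic plane curve of unit speed, and $v_k$ is uniform on a centered disc, with covariance $rI$.

Recursion (5) becomes $1/P^x_{k+1}=1/(P^x_k+\epsilon^2q)+1/r$. Start it at its positive fixed point $p$. Then Assumptions 5.2 and 5.4 hold, and $L_k=\beta h'(\hat x_{k|k-1})^T$, where
$$\beta=\frac{p+\epsilon^2q}{p+\epsilon^2q+r},\qquad \beta^2=\frac{\epsilon^2q}{p+\epsilon^2q+r}\le\frac{\epsilon^2q}{r}.$$

For (i), take $u=0$ and the circle of Section 2. Since $\|h''\|=\kappa$, the bound with the prescribed $\kappa$ holds everywhere.

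For (ii), take $u=-w'$, so that $x\equiv0$, and let $h$ be affine on $[-1,1]$. If $q/r$ is small, then $|\hat x_{k|k}-\hat x_{k|k-1}|\le1/2$ always, because $h$ and $v_k$ are bounded. Thus $|\tilde x_{k|k}|\le1/2$ implies $|\hat x_{k|k-1}|\le1$, and hence $\psi_{3,k}=0$.

In both cases $\phi_k=\rho_k=\hat\rho_k=0$, and $e_k=\tilde x_{k|k-1}$ obeys
$$e_{k+1}=\tilde x_{k|k}+\epsilon w_k=e_k+g(e_k)+\xi_k,\qquad \xi_k=\epsilon w_k-\beta h'(\hat x_{k|k-1})^Tv_k .$$
Here $g(e)=-\beta\kappa^{-1}\sin\kappa e$ in (i), and $g(e)=-\beta h'(-e)^T(h(0)-h(-e))$ in (ii). Both are continuous and periodic. By the rotation invariance of $v_k$, each $\xi_k$ is independent of the past and has the same everywhere positive density. So $(e_k)$ is a Markov chain. Let $T$ be its kernel.

Suppose the state bound holds for some $\gamma<1$. Then some compact interval has probability bounded below under the laws of all $e_k$. Following the Krylov–Bogolyubov argument, let $\pi_N$ be the average of the first $N$ laws. A subsequence converges vaguely to a finite measure $\pi\ne0$.

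For continuous $\chi\ge0$ of compact support, $T\chi$ is continuous and nonnegative. Along the subsequence,
$$\pi(T\chi)\le\liminf\pi_N(T\chi)=\pi(\chi).$$
Since $\pi T$ and $\pi$ have equal mass, it follows that $\pi T=\pi$.

The translate $\pi'$ of $\pi$ by one period is also invariant. If $\pi'\ne\pi$, then $T$ maps the positive and negative parts of $\pi-\pi'$ to measures with everywhere positive densities. This strictly decreases the total variation of $\pi-\pi'$, contradicting invariance. So $\pi$ is a periodic, finite, nonzero measure on $\mathbb R$, which is impossible.

*Case (iii).* Here the plant is matched to the period $\epsilon<1$. Take
$$f=\big(1-2\cos(2\pi t/\epsilon)\big)x+u+w',\qquad u=-w',\qquad h_3=v' .$$
Then $x\equiv0$, $\rho_k=0$, $L=0$ and $A_k=-1$. The recursion $P^x_{k+1}=(1-\epsilon)^2P^x_k+\epsilon^2q$ satisfies Assumption 5.4 for $P_0^x>0$. Integrating the predictor gives $\tilde x_{k+1|k+1}=e^{\epsilon}\tilde x_{k|k}+c'w_k$ with a constant $c'>0$. The error is thus Gaussian with variance tending to infinity.

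*Case (iv).* Take $f=w'$, $G_2=C_2=1$, $h_2=v_2'$ and $h_3=v_3'$, with Gaussian noises of constant variance and $P_0^x=R_2$. Then $\Pi=L=0$, $\rho_k=\hat\rho_k=0$ and $P^x_k=R_2$. All assumptions hold with constants independent of $\epsilon$. By (7),
$$\tilde d_{2,k}=(v_{2,k}-v_{2,k+1})/\epsilon-w_k\qquad(k\ge1).$$
The variance of this Gaussian variable tends to infinity as $\epsilon\to0$. ∎

**PROOF of Proposition 6.2.** Equations (7) remain valid with $w+\phi$ in place of $w$ and $v_i+\psi_i$ in place of $v_i$. Put $V_k=\|(P^x_k)^{-1/2}\tilde x_{k|k}\|$, and let $K$ depend on $\kappa$ as well.

Suppose $V_k,\eta_k\le\tau$, where $\tau\le1$ is sufficiently small. Then $\|\tilde x_{k|k}\|\le\delta$, so $\|\phi_k\|,\|\psi_{1,k}\|\le KV_k^2$. By (7), $\|\tilde x_{k+1|k}\|\le K(V_k+\eta_k)\le\delta$, so $\|\psi_{3,k+1}\|\le K(V_k^2+\eta_k)$. Lemma 7.2 now gives
$$V_{k+1}\le(e^{-b}+K\tau)V_k+K\eta_k,\qquad\|\tilde d_{i,k}\|\le K(V_k+\eta_k),$$
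with $K$ independent of $\tau$.

Decrease $\tau$ until $e^{-b}+K\tau\le e^{-b/2}$. Then choose
$$\sigma_0=\tau\min\{1,\ \sqrt{\underline p},\ (1-e^{-b/2})/K\}.$$
By induction $V_k\le\tau$ for all $k$. Iterating the inequality for $V_k$ proves the claim. ∎

## 8 Conclusion

Under the assumptions of [1], read as in Remark 5.1, the error of the NISE obeys a linear recursion that contracts in the norm given by the filter covariance. The state and attack bounds follow from one application of Markov's inequality, for any initial error and any bounded noise covariances. Under an ordinary quadratic linearization bound, the time-uniform statement can fail with Gaussian process noise, but the same recursion gives a local bound for small bounded disturbances.

## References

[1] H. Kim, P. Guo, M. Zhu and P. Liu. Attack-resilient estimation of switched nonlinear stochastic cyber-physical systems. arXiv:1609.03600.

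[2] S. Z. Yong, M. Zhu and E. Frazzoli. A unified filter for simultaneous input and state estimation of linear discrete-time stochastic systems. *Automatica*, 63:321–329, 2016.

[3] K. Reif, S. Günther, E. Yaz and R. Unbehauen. Stochastic stability of the discrete-time extended Kalman filter. *IEEE Trans. Automatic Control*, 44(4):714–728, 1999.

[4] S. Kluge, K. Reif and M. Brokate. Stochastic stability of the extended Kalman filter with intermittent observations. *IEEE Trans. Automatic Control*, 55(2):514–518, 2010.

[5] J. J. Deyst and C. F. Price. Conditions for asymptotic stability of the discrete minimum-variance linear estimator. *IEEE Trans. Automatic Control*, 13(6):702–705, 1968.

[6] B. D. O. Anderson and J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM J. Control and Optimization*, 19(1):20–32, 1981.

[7] Y. Song and J. W. Grizzle. The extended Kalman filter as a local asymptotic observer for discrete-time nonlinear systems. *J. Mathematical Systems, Estimation, and Control*, 5(1):59–78, 1995.

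[8] B. F. La Scala, R. R. Bitmead and M. R. James. Conditions for stability of the extended Kalman filter and their application to the frequency tracking problem. *Mathematics of Control, Signals, and Systems*, 8:1–26, 1995.

[9] T. Karvonen, S. Bonnabel, E. Moulines and S. Särkkä. On stability of a class of filters for non-linear stochastic systems. arXiv:1809.05667.

[10] J. Baranowski. High-probability ISS tubes for continuous-time state estimation. arXiv:2606.29536.

[11] H. Kim, P. Guo, M. Zhu and P. Liu. Simultaneous input and state estimation for stochastic nonlinear systems with additive unknown inputs. *Automatica*, 111:108588, 2020.

[12] A. Zygmund. *Trigonometric Series*, Vol. I, second edition. Cambridge University Press, 1959.

[13] A. J. Viterbi. Phase-locked loop dynamics in the presence of noise by Fokker–Planck techniques. *Proceedings of the IEEE*, 51(12):1737–1753, 1963.
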